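# Exact Inference Complexity in Binary Continuous Time Bayesian Networks: Which Rules Are Hard Even on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian network of bounded treewidth admits efficient inference whatever its tables contain. We determine when the same holds for a continuous time Bayesian network (CTBN) with binary nodes whose intensity matrices are weighted sums of rational rules from a fixed finite set. The task is to compute one marginal to $b$ bits from given initial states, in time polynomial in the input size, in $b$, and in the product of time and total rate. At bounded treewidth, this is possible if the rules are affine or allow transitions in only one direction. For every other rule set it is #P-hard, already on trees of bounded degree with at most one two-way edge. Hardness persists for random weights under randomized reductions. We also classify every such rule set on polytrees of bounded treewidth and on unrestricted graphs.

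## 1 INTRODUCTION

Sturlaugson and Sheppard (2014) asked whether carrying probabilities forward in time is a source of hardness in its own right. They proved that CTBN inference is NP-hard when the initial states are known, and they left open which structures or parameters allow polynomial-time algorithms. Their reduction writes a Boolean formula into the graph, and each of its nodes changes state at most once. It therefore does not separate the cost of time from the familiar cost of large treewidth.

To separate the two, one must look at graphs on which static inference is easy. There, the variables of a CTBN still become correlated as time passes, which defeats the usual junction tree algorithm (Nodelman, Shelton, & Koller, 2002). Nevertheless, some dynamics are exactly solvable on trees, including epidemics without recovery. Is an efficient algorithm waiting to be found when nodes can recover and be reinfected? Which local dynamics make time itself expensive?

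We answer these questions for single marginals in binary networks, where a node's intensity matrix may be any weighted sum of rules from a fixed finite set. Unless #P can be computed in polynomial time, exactly two kinds of rule set are tractable at bounded treewidth: the affine ones and the one-way ones. Every other rule set is #P-hard on trees of bounded degree. This includes susceptible–infected–susceptible (SIS) epidemics, majority voting, and kinetically constrained spins. The full classification, Theorem 3.1, has four classes.

The main reduction rests on the sum

$$Z(\lambda)=\sum_{\sigma}\ \prod_{l=1}^{n}\frac{1}{(\lambda_{\sigma(1)}+\dots+\lambda_{\sigma(l)})^{2}},\tag{1}$$

taken over all orderings $\sigma$ of $n$ positive integers. With exponent one in place of two, the sum equals $1/(\lambda_1\cdots\lambda_n)$. We show that with exponent two it is #P-hard, and that a single node able to move in both directions can supply the square.

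## 2 BACKGROUND

We first define the networks and the inference problem, and then review earlier results.

### 2.1 CONTINUOUS TIME BAYESIAN NETWORKS

A CTBN is a Markov process in which each node changes state according to a conditional intensity matrix (CIM) selected by the current states of its parents. All our nodes have states $0$ and $1$.

A *rule* of arity $r$ is a pair of functions $\alpha,\beta:\{0,1\}^r\to\mathbb{Q}_{\ge0}$. It represents the CIM

$$\begin{pmatrix}-\alpha&\alpha\\ \beta&-\beta\end{pmatrix}.$$

Fix a finite set $\Gamma$ of rules. A *$\Gamma$-network* is a set of nodes with a list of *terms*. A term consists of a rule of $\Gamma$, a child $v$, a tuple $U$ of distinct parents other than $v$, and a rational weight $w\ge0$. The CIM of $v$ is the weighted sum of its terms. A node that is the child of no term is *frozen* in its initial state.

For a function $F$ of the joint state $x$, write $\partial_vF=F|_{x_v=1}-F|_{x_v=0}$. The generator of the network is

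$$Q=\sum_{\text{terms}}w\,\big(\alpha(x_U)(1-x_v)-\beta(x_U)\,x_v\big)\,\partial_v .\tag{2}$$

From the initial state $x^0$, the marginal of node $v$ is

$$P(X_v(t)=1)=\sum_{j\ge0}m_j\frac{t^j}{j!},\qquad m_j=(Q^jx_v)(x^0).\tag{3}$$

### 2.2 CLASSES OF RULES AND NETWORKS

**Definition 2.1.** *A rule set $\Gamma$ is*

- **one-way** *if $\beta=0$ in all its rules, or $\alpha=0$ in all its rules;*
- **resampling** *if, in each rule, $\alpha+\beta$ does not depend on the parents;*
- **affine** *if it is resampling and each $\alpha$ is an affine function of the parents.*

Under a resampling rule, a node redraws its state at a constant rate, and its parents influence only the outcome. A set that is both one-way and resampling has constant rates and is therefore affine.

The *width* of a network is the treewidth of the graph that joins two nodes whenever they occur in a common term. It is at most the treewidth of the usual moral graph. A network is a *tree* if its parent–child graph becomes a tree when directions are ignored and opposite arcs are merged. It is a *polytree* if, in addition, no edge carries arcs in both directions.

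### 2.3 THE INFERENCE PROBLEM

Marginals are usually irrational, so we ask for them to arbitrary precision.

**Definition 2.2.** *In* exact inference *we are given a $\Gamma$-network, an initial state, a node $v$, a rational time $t$, and an integer $b$. We must output $P(X_v(t)=1)$ to within $2^{-b}$. An algorithm is* polynomial *if its running time is polynomial in the input length, in $b$, and in $tW$, where $W$ is the sum of the weights.*

Up to a constant factor, $tW$ bounds the expected number of transitions. Our hardness results use polynomial-time Turing reductions and hold with $tW\le1$.

### 2.4 PREVIOUS COMPLEXITY RESULTS

Inference in a Bayesian network is polynomial at bounded treewidth (Koller & Friedman, 2009). For CTBNs on unrestricted graphs, the basic result is the following.

**Theorem 2.1.** *(Sturlaugson & Sheppard, 2014) Exact inference, relative approximation, and absolute approximation with evidence are NP-hard for CTBNs with given initial states.*

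Shapiro and Delgado-Eckert (2012) prove NP-hardness for infection probabilities, also on unrestricted graphs. The closest result at bounded width that we know of comes from planning. Giménez and Jonsson (2009) show that plan existence is NP-hard on chains of five-valued variables. In CTBN terms, it is NP-hard to decide whether a goal has positive probability in such a chain. That construction uses transition rules designed for the reduction.

The mechanisms behind our tractable cases are known. Affine rates give closed linear equations for the marginals (Glauber, 1963). Resampling dynamics has closed equations when the parents of each node are independent (Derrida, Gardner, & Zippelius, 1987). One-way dynamics admits exact message passing on trees (Karrer & Newman, 2010; Lokhov, Mézard, & Zdeborová, 2015). For recurrent dynamics, messages range over whole trajectories and are compressed approximately (Barthel, De Bacco, & Franz, 2018; Crotti & Braunstein, 2023). Our contribution is to prove that, in the setting above, every case outside these three mechanisms is hard.

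All our reductions start from one counting problem.

**Theorem 2.2.** *(Dagum & Luby, 1992) Counting the perfect matchings of a 3-regular bipartite graph is #P-hard.*

## 3 EXACT INFERENCE FOR A FIXED RULE SET

**Theorem 3.1.** *Let $\Gamma$ be a finite set of binary rules of arity at most $r$, and fix $k\ge r$. Exact inference in $\Gamma$-networks has the following complexity.*

| $\Gamma$ | Polytrees of width $\le k$ | Width $\le k$ | All networks |
|---|---|---|---|
| affine | polynomial | polynomial | polynomial |
| one-way, not affine | polynomial | polynomial | #P-hard |
| resampling, not affine | polynomial | #P-hard | #P-hard |
| neither one-way nor resampling | #P-hard | #P-hard | #P-hard |

*Every hardness result holds with degrees bounded by a constant depending only on $\Gamma$. Those in the middle column hold on trees with at most one two-way edge.*

Because the degrees are bounded, hardness also holds when the CIMs are written out as tables. The theorem combines Theorems 4.1, 4.2, 5.1, and 6.1. Their proofs all work with the coefficients in (3).

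**Lemma 3.2.** *On any class of networks closed under rescaling the weights, exact inference is polynomial-time equivalent to computing $m_j$ exactly, with $j$ in unary.*

*Proof.* We have $\|Q\|_\infty=O(W)$, so the first $O(tW+b)$ terms of (3) give $b$ bits.

Conversely, rescale so that $Q$ has integer entries, and take an integer $G\ge\max(1,W,\|Q\|_\infty)$. Each $m_i$ is an integer with $|m_i|\le G^i$. Let $p$ be the marginal at $t=1/(8G^{j+1})$. For $i\le j$,

$$\Big|\frac{i!}{t^i}\Big(p-\sum_{l<i}m_l\frac{t^l}{l!}\Big)-m_i\Big|\le G^i\sum_{l\ge1}(tG)^l\le\frac14 .$$

An estimate of $p$ to within $t^j/(8\,j!)$ thus determines $m_0,\dots,m_j$ by successive rounding. This requires polynomially many bits. □

## 4 TRACTABLE CASES

**Theorem 4.1.** *Exact inference is polynomial on all networks if $\Gamma$ is affine, and on polytrees if $\Gamma$ is resampling.*

*Proof.* Let $p_v(t)=P(X_v(t)=1)$, and extend each $\alpha$ multilinearly. In both cases $\mathbb{E}\,\alpha(X_U(t))=\alpha(p_U(t))$. For affine rules this follows from linearity. In a polytree, distinct parents of a node have disjoint ancestries and are therefore independent. Since $\alpha+\beta$ is constant, (2) gives

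$$p_v'=\sum_{\text{terms of }v}w\,\big(\alpha(p_U)-(\alpha+\beta)\,p_v\big).$$

These equations determine the Taylor coefficients of all marginals, one order at a time. By (3), the coefficients have polynomial bit length. Apply Lemma 3.2. □

The next algorithm is variable elimination with piecewise polynomial factors, as in Shenoy and West (2011).

**Theorem 4.2.** *If $\Gamma$ is one-way, exact inference is polynomial on networks of width at most $k$, for each fixed $k$.*

*Proof.* By symmetry assume $\beta=0$, and treat nodes that start at $1$ as constants. Describe the trajectory of each other node $v$ by a pair $(c_v,\tau_v)$. If $v$ jumps before time $t$, then $c_v$ is the term that caused the jump and $t\tau_v$ is the jump time. Otherwise $c_v=\text{none}$ and $\tau_v=1$. Put $x_u(s)=\mathbf{1}[\tau_u<s]$.

The joint density of these pairs has one factor for each term. The factor is

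$$\exp\Big(-tw\int_0^{\tau_v}\alpha(x_U(s))\,ds\Big),$$

multiplied by $tw\,\alpha(x_U(\tau_v))$ if the term is $c_v$. It involves only the nodes of that term. Once their causes and the order of their times are fixed, it is a power series in $t$ whose $i$th coefficient is a polynomial of degree at most $i$ in the times.

Work modulo $t^{j+1}$, restrict the cause of the query node to be different from none, and eliminate the nodes in an order of width $k$ (Bodlaender, 1996). To eliminate $v$, multiply the factors that contain it, sum over $c_v$, and, when $v$ jumps, integrate $\tau_v$ between consecutive remaining times. This preserves the piecewise polynomial form.

With $n$ nodes, each intermediate factor involves at most $k+1$ nodes and has degree at most $j+n$. It therefore has polynomially many coefficients. Each original factor is used once, and each integration multiplies the common denominator by at most $(j+n)!$, so the bit lengths also stay polynomial. This computes $m_j$. □

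## 5 HARDNESS ON TREES

**Theorem 5.1.** *Let $\Gamma$ have arity at most $r$ and be neither affine nor one-way. Then exact inference is #P-hard on trees of bounded degree and width at most $r$ with at most one two-way edge. If $\Gamma$ is also not resampling, it is #P-hard on polytrees of bounded degree and width at most $r$.*

After setting up interpolation tools, we prove that (1) is hard. We then compute (1) with a star-shaped network and replace the star by a tree of bounded degree.

### 5.1 INTERPOLATION

We use polynomial interpolation in the manner of Valiant (1979) to gain access to negative and complex weights. Every network passed to the inference oracle has nonnegative rational weights.

Below, scalars lie in a number field that depends only on $\Gamma$. An operator is *available* if it is a linear combination of a bounded number of terms with the same child. Parents not displayed in the operator are frozen nodes, private to their term, and we treat them as constants.

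A *pattern* consists of a list of operators, a function $f$, and a linear functional $E$. Unless stated otherwise, $E$ is evaluation at the initial state. A family of patterns is *solvable* if the oracle lets us compute $E(Q^jf)$ in polynomial time for every linear combination $Q$ of the listed operators, with $j$ in unary.

**Lemma 5.2.**

1. *A pattern of available operators is solvable if $f$ depends on one node and the oracle handles the underlying network with arbitrary nonnegative weights.*
2. *In a solvable pattern, the coefficients of $Q$ may be polynomials of polynomial degree in a bounded number of indeterminates.*
3. *Let $H$ and $V$ be linear combinations from a solvable pattern, where $V$ may contain indeterminates as in part 2. Suppose $H$ is diagonalizable with integer eigenvalues in $[-B,B]$. Then the rational function*

$$\Phi_j(z)=E\big(R(VR)^jf\big),\qquad R=(z-H)^{-1},$$

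*can be computed in time polynomial in the input length, $j$, and $B$.*

*Proof.* For rational weights, write $Q=Q_+-Q_-$, where both parts have nonnegative weights. The quantity $E((Q_++sQ_-)^jf)$ is a polynomial in $s$ of degree at most $j$. Lemma 3.2 evaluates it at $s=0,\dots,j$, which determines its value at $s=-1$. For weights in the number field, write them as polynomials in a primitive element, replace that element by an indeterminate, and interpolate again. This proves part 1. Part 2 is interpolation on a grid.

For part 3, expand at $z=\infty$. The coefficient of $z^{-i-1}$ in $\Phi_j$ is the coefficient of $s^j$ in $E((H+sV)^if)$, which we can compute. Moreover,

$$\Phi_j(z)\prod_{h=-B}^{B}(z-h)^{j+1}$$

is a polynomial of degree at most $2B(j+1)$. Polynomially many coefficients of the expansion determine it. □

Having a rational function explicitly, we can also take its limits exactly.

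### 5.2 A HARD SUM OVER ORDERINGS

**Lemma 5.3.** *Computing $Z(\lambda)$ is #P-hard for positive integers $\lambda_1,\dots,\lambda_n$ given in unary.*

*Proof.* Take a 3-regular bipartite graph with both sides numbered $1,\dots,\nu$, and put $B=2\nu+1$. We encode its matchings using marked and unmarked copies, following the partition reductions of Garey and Johnson (1979). Create the following $n=9\nu$ items, each a pair $(s,e)$ of integers.

| Source | Items |
|---|---|
| left vertex $i$ | one marked item $(1,\ i+B^2)$ and two items $(1,\ i)$ |
| right vertex $j$ | one marked item $(1,\ Bj-B^2)$ and two items $(1,\ Bj)$ |
| edge $ij$ | one item $(-2,\ -i-Bj)$ |

A triple with sum $(0,0)$ must contain one edge item and two vertex items. Reducing the second coordinate modulo $B$ and then modulo $B^2$ shows that the vertex items belong to the two ends of that edge. They must also be both marked or both unmarked. Thus, in a partition into zero-sum triples, the marked items select a perfect matching. Each perfect matching arises from exactly $4^{\nu}$ partitions, because each vertex can assign its unmarked items in two ways.

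Give item $(s,e)$ the value $\lambda=\xi+s\eta+e\zeta$. Then $Z$ is a rational function of $(\xi,\eta,\zeta)$. A prefix of length $l$ has sum $l\xi+s\eta+e\zeta$, where now $(s,e)$ is the sum of its items. There are only polynomially many integer triples $(l,s,e)$ in the possible range, and the product of the squares of these forms is a common denominator for $Z$. We can therefore recover $Z$ by interpolation on a grid of polynomially bounded integers, with $\xi$ large enough to make all values positive.

Let $\xi\to0$. A prefix contributes a pole only if $s=e=0$. Since $s\equiv l\pmod3$, this requires $3\mid l$. Writing $d=n/3$, the pole has order at most $2d$. An ordering attains this order exactly when its consecutive triples all have sum zero.

Take $\lim_{\xi\to0}\xi^{2d}Z$, and then set $\eta=1$ and $\zeta=0$. The prefixes of lengths $3,6,\dots,3d$ contribute $(3^d d!)^{-2}$. Within a triple, the first two partial sums of the first coordinate are $(1,2)$, $(1,-1)$, or $(-2,-1)$, each in two ways. Their total contribution is $2(\frac14+1+\frac14)=3$. The triples can be ordered in $d!$ ways, so the result is

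$$\frac{4^{\nu}}{3^d\,d!}\times(\text{number of perfect matchings}).$$

Theorem 2.2 completes the proof. □

### 5.3 OPERATORS SUPPLIED BY THE RULES

For the rest of Section 5, $\Gamma$ is neither affine nor one-way. We extract three operators from it.

**A two-way operator.** Some rule has $\alpha>0$ for some parent states, and some rule has $\beta>0$ for some parent states. Freeze the parents, add the two terms, and rescale. This makes

$$S_v=(\pi-x_v)\partial_v$$

available for a rational $0<\pi<1$. With $y_v=x_v-\pi$, we have

$$S_vy_v=-y_v,\qquad S_v^2=-S_v,\qquad y_v^2=\pi(1-\pi)+(1-2\pi)y_v.\tag{4}$$

**A coupling.** Some rule depends on its parents, so it differs on two parent states that disagree in just one position. Put a node $u$ in that position and freeze the others. Subtract the same term with $u$ replaced by a node frozen at $0$. The result is $x_uM_v$, where

$$M_v=(a_0+a_1x_v)\partial_v\ne0 .$$

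Here $a_0$ is the change in $\alpha$, and $-a_1$ is the change in $\alpha+\beta$. If $\Gamma$ is resampling then $a_1=0$. Otherwise we choose the two parent states so that $a_1\ne0$. After exchanging the names of the states if necessary, we may assume $a_0\ne0$.

Freezing $u$ at $1$ gives $M_v$ itself. Hence $\varphi(x_u)M_v$ is available for every function $\varphi$ of one node $u\neq v$.

**A product.** If $\Gamma$ is resampling, some $\alpha$ is not affine and so has a nonzero mixed second difference. Taking this difference of four terms gives $x_ux_{u'}\partial_v$. In this case, $\varphi(x_u)\psi(x_{u'})\partial_v$ is available for all $\varphi,\psi$ and distinct $u,u',v$.

### 5.4 THE STAR

The star has a hub $g$, leaves $u_1,\dots,u_n$, and a query node $o$. The hub and leaves start at $0$. Let $\omega=\sqrt{-\pi(1-\pi)}$, and define a function $\ell$ by

$$\ell(0)=\pi+\omega,\qquad\ell(1)=1-\pi-\omega .$$

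The operator $D$, the function $f$, and the initial state of $o$ depend on the case.

| $\Gamma$ | $D$ | $f$ | $x^0_o$ |
|---|---|---|---|
| not resampling | $\ell(x_g)M_o/a_1$ | $a_0+a_1x_o$ | $0$ |
| resampling | $x_o\,\ell(x_g)\,\partial_o$ | $x_o$ | $1$ |

In both cases $f(x^0)\ne0$, and $D(fF)=\ell(x_g)fF$ whenever $F$ does not depend on $x_o$. The *star pattern* has the operators $D$, $S_g$, and, for each leaf, $y_{u_i}M_g$ and $S_{u_i}$.

**Lemma 5.4.** *If the star pattern is solvable, then $Z(\lambda)$ can be computed with the oracle in polynomial time for positive integers given in unary.*

*Proof.* Factor out $f$. Then $S_g+D$ acts on the hub as the matrix

$$N=\begin{pmatrix}\omega&\pi\\1-\pi&-\omega\end{pmatrix}=\begin{pmatrix}\pi\\-\omega\end{pmatrix}\begin{pmatrix}\omega/\pi&1\end{pmatrix},\qquad N^2=0 .$$

The matrix $M=M_g$ is the column $(a_0,\ a_0+a_1)^{\mathsf T}$ times the row $(-1,\ 1)$. Consequently

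$$\gamma:=\big(N(MN)^n1\big)(0)=(\pi+\omega)\Big[-(\pi+\omega)\Big(a_0+a_1+\frac{a_0\omega}{\pi}\Big)\Big]^n .$$

This is nonzero because $\omega$ is imaginary and $a_0\ne0$.

Apply Lemma 5.2(3) with

$$H=\sum_i\lambda_iS_{u_i},\qquad V=\varepsilon N+YM,\qquad Y=\sum_iy_{u_i},$$

and take the coefficient of $\varepsilon^{n+1}$ in $\Phi_{2n+1}$. It is a sum of products containing $n+1$ copies of $N$ and $n$ copies of $M$. The hub matrices commute with $R$ and $Y$, and $N^2=0$, so only the alternating product survives. The coefficient equals

$$f(x^0)\,\gamma\,\big(R^2(YR^2)^n1\big)(x^0).\tag{5}$$

For a set $T$ of leaves, let $y_T=\prod_{i\in T}y_{u_i}$ and $\lambda(T)=\sum_{i\in T}\lambda_i$. Then $Ry_T=y_T/(z+\lambda(T))$. By (4), multiplication by $Y$ adds at most one leaf to $T$.

Let $\Lambda=\sum_i\lambda_i$. Since the $\lambda_i$ are positive, a pole at $z=-\Lambda$ arises only from the full set of leaves. To reach that set, each of the $n$ multiplications must add a new leaf. Such a sequence of additions is an ordering of the leaves. At $z=-\Lambda$, each earlier set $T$ contributes $(\Lambda-\lambda(T))^{-2}$, and these are the factors of (1) for the reversed ordering. Multiplying (5) by $(z+\Lambda)^2$ and letting $z\to-\Lambda$ therefore gives

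$$f(x^0)\,\gamma\,(-\pi)^n\,Z(\lambda).$$

The prefactor is known and nonzero. □

### 5.5 REDUCING THE DEGREE

Two obstacles remain. The hub has $n$ parents, and in the resampling case $D$ requires $o$ to read its own state. We remove both by routing inputs along a path of fast nodes. The idea is related to the perturbation gadgets of Kempe, Kitaev, and Regev (2006).

Suppose a pattern contains operators $\varphi_1L,\dots,\varphi_nL$, where each $\varphi_i$ is a function of one node. Add *routers* $v_1,\dots,v_n$, starting at $0$, and replace these operators using one row of the following table.

| | Entry | Link $i<n$ | Input $i$ | $H$ |
|---|---|---|---|---|
| I | $x_{v_1}L$ | $x_{v_{i+1}}M_{v_i}$ | $\varphi_iM_{v_i}$ | $-\sum_v x_v\partial_v$ |
| II | $y_{v_1}L$ | $y_{v_{i+1}}S_{v_i}$ | $\varphi_iS_{v_i}$ | $\sum_v S_v$ |

Construction II is used only when $L=S_g$ and no $\varphi_i$ depends on $x_g$. It also includes a *twin* path of $n$ routers, with its own entry and links but no inputs. The sums defining $H$ run over all new routers.

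**Lemma 5.5.** *In either construction, if the new pattern is solvable, then so is the original pattern.*

*Proof.* Absorb the coefficients into the $\varphi_i$, and write the desired operator as $Q=Q_0+\sum_i\varphi_iL$. Call $Q_0$, the entries, the links, and the inputs *letters*. Assign them the following costs, and choose constants $\kappa_i$.

| | Entry | Link | Input $i$ | $Q_0$ | $\kappa_i$ |
|---|---|---|---|---|---|
| I | $1$ | $1$ | $n+1-i$ | $C=n+1$ | $a_0^{-i}$ |
| II | $2n$ | $1$ | $2(n-i)+1$ | $C=6n-1$ | $(i!)^2/(\pi(1-\pi))^i$ |

Multiply each letter by $\theta^{C-\text{cost}}$. In addition, multiply $Q_0$ by $\varepsilon$, input $i$ by $\varepsilon\kappa_i$, and the twin entry by $\sqrt{-1}$. Let $V$ be the sum of these weighted letters, and put $R=(1-\theta^CH)^{-1}$. By Lemma 5.2(3), we can compute the coefficient of $\varepsilon^j$ in

$$\sum_{l\le(2n+1)j}E\big(R(VR)^lf\big)\tag{6}$$

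as a rational function of $\theta$. We claim that its limit as $\theta\to\infty$ is $E(Q^jf)$.

Expand (6) into sequences of letters, listed in the order in which they act. After each letter, expand into monomials in the router variables, using the $x_v$ in construction I and the $y_v$ in construction II. Call a router *active* if it occurs in the current monomial. With $h$ active routers, $R$ acts as the scalar $1/(1+h\theta^C)$.

An *excursion* begins with an entry applied when no router is active. It ends with the first later letter after which none is active. Outside excursions only $Q_0$ can act, and $R$ acts as $1$. A completed excursion has one more letter than it has interior factors $R$, so it has order $\theta^{C-c}$, where $c$ is its total cost. An excursion left unfinished at the end of the sequence has order $\theta^{-c}$ and tends to zero.

*Construction I.* An entry or link always leaves some router active, and $Q_0$ does not affect the routers. A completed excursion must therefore end with an input, say input $i$. That letter acts only if $v_i$ is active, which requires the entry and links $1,\dots,i-1$. Hence $c\ge C$.

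Equality holds only when these are the only letters, they occur in this order, and each application of $M$ deactivates its router. Each such application contributes $a_0$. This excursion tends to $\varepsilon\kappa_ia_0^i\varphi_iL=\varepsilon\varphi_iL$.

*Construction II.* By (4), $S_v$ multiplies by $-1$ if $v$ is active and gives zero otherwise. A router can be activated or deactivated only through multiplication by its variable $y_v$. Thus a completed excursion has at least two entries. With three or more, its cost is at least $6n>C$.

An excursion with exactly two entries stays on one path. If it has no input, moving it to the other path changes only its sign, since $(\sqrt{-1})^2=-1$. Applying this exchange to the first such excursion cancels all sequences that contain one. The exchange preserves both the length and the power of $\varepsilon$.

Now suppose an excursion has two entries and contains input $i$. Each of $v_2,\dots,v_i$ must be activated and deactivated, so each link $1,\dots,i-1$ occurs at least twice. Therefore

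$$c\ge4n+2(i-1)+2(n-i)+1=C .$$

At equality, each of $v_1,\dots,v_i$ is active during a single interval, which must contain all letters having that router as child. The order is then forced:

$$\text{entry},\ \text{link }1,\dots,\text{link }i-1,\ \text{input }i,\ \text{link }i-1,\dots,\text{link }1,\ \text{entry}.$$

The numbers of active routers between these letters are $1,\dots,i,i,\dots,1$. There are $i$ deactivations, each contributing $\pi(1-\pi)$. Since $L^2=-L$ and $L$ commutes with $\varphi_i$, this excursion tends to

$$\varepsilon\kappa_i\,\frac{(-1)^{2i-1}(\pi(1-\pi))^i}{(i!)^2}\,\varphi_iL^2=\varepsilon\varphi_iL .$$

In both constructions, every uncancelled excursion stays bounded as $\theta\to\infty$. The sequences that survive the limit are concatenations of blocks $\varepsilon Q_0$ and $\varepsilon\varphi_iL$. Each block has at most $2n+1$ letters, so (6) includes all concatenations of $j$ blocks. Their sum is $\varepsilon^jE(Q^jf)$. □

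*Proof of Theorem 5.1.* Apply Lemma 5.5 to the operators $y_{u_i}M_g$ of the star. If $M$ is not a multiple of $S$, use construction I. In this case $x_v\partial_v$ is available as a linear combination of $M_v$ and $S_v$. If $M$ is a multiple of $S$, rescale so that $M=S$ and use construction II.

If $\Gamma$ is not resampling, all resulting operators are sums of available ones. Apart from the private frozen parents, the network has the arcs

$$v_n\to\dots\to v_1\to g\to o,\qquad u_i\to v_i\quad(1\le i\le n),$$

and possibly a twin path into $g$. It is a polytree.

If $\Gamma$ is resampling, then $a_1=0$, so $M$ is not a multiple of $S$. Apply construction I a second time, to $D$, with the single input $\varphi_1=x_o$ and with $L=\ell(x_g)\partial_o$. The entry is available by the product operator of Section 5.3. This adds one router, joined to $o$ by a two-way edge.

Each node occurs in a bounded number of terms, so the degree is bounded. Eliminating first the frozen nodes and then the other nodes from the leaves inward shows that the width is at most $r$. The only triangle among unfrozen nodes occurs in the resampling case, where $r\ge2$.

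An inference oracle for these trees makes the final pattern solvable by Lemma 5.2. The star pattern is then solvable by Lemma 5.5, and Lemmas 5.3 and 5.4 give #P-hardness. □

### 5.6 RANDOM WEIGHTS

The hardness does not depend on carefully tuned or widely separated rates. This follows from the random self-reducibility of polynomials (Lipton, 1991; Gemmell & Sudan, 1992). Let $\mathcal T_n$ be the tree constructed above for $n$ star leaves, with its terms, initial state, and query node fixed.

**Corollary 5.6.** *Let $\Gamma$ be neither affine nor one-way. Draw the weights of $\mathcal T_n$ independently and uniformly from the multiples of $2^{-n}$ in $[1,2)$. Suppose a polynomial algorithm, for every $n$, answers all queries $(t,b)$ correctly on at least $9/10$ of the weight vectors. Then #P can be computed in randomized polynomial time.*

*Proof.* The reduction needs only values $m_j$ at nonnegative integer weight vectors. Smaller trees are obtained from $\mathcal T_n$ by setting weights to zero, so we may increase $n$ polynomially. After clearing the denominators of $\Gamma$, $m_j$ is an integer polynomial of degree at most $j$ in the weights. By Chinese remaindering, it suffices to evaluate it modulo polynomially many primes $p>100j$ of polynomial size.

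Take a line with uniformly random direction through the target vector modulo $p$. Lift each of its other $p-1$ points to a random congruent integer vector with entries in $[2^n,2^{n+1})$. For large enough $n$, each lift is within total variation distance $0.01$ of uniform. Dividing the weights by $2^n$ only rescales time, so Lemma 3.2 recovers each value with error probability at most $0.11$.

By Markov's inequality, with probability at least $3/4$ the fraction of wrong values is below $0.44$. Reed–Solomon decoding then recovers the polynomial on the line, and hence its value at the target. Repetition makes the error probability exponentially small. □

## 6 HARDNESS FOR ONE-WAY RULES

One entry of Theorem 3.1 remains. In view of Theorem 4.2, this reduction places the hard instance in the graph.

**Theorem 6.1.** *If $\Gamma$ is one-way and not affine, exact inference is #P-hard on networks of bounded degree.*

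*Proof.* Assume $\beta=0$, and write $h_v=1-x_v$ and $J_v=h_v\partial_v$. Some $\alpha$ depends on a parent. Taking a difference of terms as in Section 5.3 makes $\varphi(x_u)J_v$ available for every $\varphi$.

Take a 3-regular bipartite graph with vertices $1,\dots,n$. Create a node $v_i$ for each vertex, and two nodes $e$ and $e'$ for each edge. All start at $0$. Let $f=h_{v_1}$, and consider the operators

$$H_0=\sum_e\big(J_{e'}+h_{e'}J_e\big),\qquad H=-\sum_id_iJ_{v_i},\qquad L_i=-h_{v_{i+1}}J_{v_i}\quad(i<n),$$

where $d_i=\sum_{e\ni i}x_e-1$. Their network has bounded degree, so they form a solvable pattern.

Under $H_0$, node $e$ can jump only until $e'$ does, and both have rate one. The values $x_e$ therefore end as independent fair bits. Each summand of $H_0$ is diagonalizable with eigenvalues $0,0,-1,-2$. Hence, as $z\to0$, the operator $z(z-H_0)^{-1}$ tends to the projection that averages over these final outcomes.

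The other operators never change $e$ or $e'$. Applying Lemma 5.2(3) to $H_0$ and taking $\lim_{z\to0}z^{j+1}\Phi_j(z)$ thus shows that $H,L_1,\dots,L_{n-1}$ form a solvable pattern when $E$ averages over fixed independent fair bits $x_e$.

Apply Lemma 5.2(3) to this pattern, with $H$ and $V=L_1+\dots+L_{n-2}+\varepsilon L_{n-1}$. The operator $-J_v$ fixes every monomial in the $h$ variables that contains $h_v$, and annihilates the others. So $H$ is diagonalizable with integer eigenvalues of magnitude at most $2n$, and $L_i$ can act for $i>1$ only after $L_{i-1}$ has acted. The coefficient of $\varepsilon$ in $\Phi_{n-1}$ comes from the single sequence $L_1,\dots,L_{n-1}$ and equals

$$\mathbb{E}\prod_{l=1}^{n}\frac1{z-d_1-\dots-d_l}.$$

Multiply by $z^n$ and let $z\to0$. The result is the probability that every $d_i$ is zero, which is $2^{-3n/2}$ times the number of perfect matchings. □

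## 7 EXAMPLES

The class of a rule set can be read directly from its rates. Table 1 lists some standard models. The arcs and weights are arbitrary, and parentless rules have constant rates.

Table 1: Consequences of Theorem 3.1.

| Model | Rules $(\alpha,\beta)$ | Exact inference |
|---|---|---|
| Noisy voter | $(x_u,\,1-x_u)$ and $(1,1)$ | polynomial on all networks |
| SI epidemic | $(x_u,\,0)$ | polynomial at bounded width, #P-hard in general |
| Conjunction | $(x_ux_{u'},\,0)$ | polynomial at bounded width, #P-hard in general |
| Majority of three | $(\mathrm{maj},\,1-\mathrm{maj})$ | polynomial on polytrees, #P-hard on trees |
| SIS epidemic | $(x_u,\,0)$ and $(0,1)$ | #P-hard on polytrees |
| Kinetically constrained spin | $(x_u,\,x_u)$ | #P-hard on polytrees |

The conjunction rule is the one that combines the clauses in the reduction of Sturlaugson and Sheppard (2014). Its hardness disappears at bounded width. The SIS row shows that tractability belongs to the rule set as a whole: infection and recovery are each tractable on trees, but together they are not. The majority row shows that a single two-way edge can separate a polynomial problem from a #P-hard one.

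## 8 CONCLUSION

We have classified exact single-node inference from given initial states for every finite set of binary rules with additive weights. Bounded treewidth makes one-way dynamics tractable, and affine dynamics is tractable on every graph. For all other rule sets, propagation through time is #P-hard on trees of bounded degree, and remains hard for random weights under randomized reductions.

These lower bounds concern high precision. Forward sampling still achieves absolute error $\epsilon$, with high probability, in time polynomial in the network size, $1/\epsilon$, and $tW$. Our reductions also use directed terms with individually chosen weights, so they do not settle undirected models with a single common rate. That case, and the classification for nodes with more than two states, remain open.
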